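# When Do Evenly Spread Landmark Points Approximate an Indefinite Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landmark points for the Nyström method are often chosen to spread evenly over the data, without reference to the kernel. We determine which symmetric kernels justify this practice. On a cube of dimension at least two, and under a mild nondegeneracy assumption, evenly spread landmark points guarantee convergence if and only if the kernel matrices have a bounded number of positive or a bounded number of negative eigenvalues. Multiquadrics and thin plate splines pass this test, and the sigmoid kernel does not. For the sigmoid kernel we also prove a Runge phenomenon: on certain unions of boxes, all evenly spread sets with invertible kernel matrices give divergent approximations, and so does uniform sampling of Gaussian data when the bandwidth is large. Finally, we construct a smooth kernel that shares no good landmark set with its mirror image. Hence no selection rule that sees only the data works for all smooth kernels.

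## 1. Introduction

A kernel method applied to a dataset $X\subset\mathbb R^d$ requires the dense matrix $K=[\kappa(x,y)]_{x,y\in X}$, which is often too large to form. The Nyström method [15] selects a set $S$ of $r$ *landmark points* and replaces $\kappa$ by

$$\kappa_S(x,y)=K_{xS}K_{SS}^+K_{Sy},\tag{1.1}$$

where $K_{IJ}=[\kappa(x,y)]_{x\in I,y\in J}$ and $^+$ denotes the pseudoinverse.

Cai, Nagy and Xi [4] studied (1.1) for symmetric kernels that need not be positive semi-definite (SPSD). For a kernel with Lipschitz constant $L$, their estimate is

$$\|K-K_{XS}K_{SS}^+K_{SX}\|_{\max}\le(\sqrt2+2\sqrt r)L\delta+rL^2\delta^2\|K_{SS}^+\|,\tag{1.2}$$

where $\delta$ is the largest distance from a data point to $S$. They concluded that landmark points should cover the data without clustering. Their anchor net method builds such points from low discrepancy sets and never evaluates the kernel. However, (1.2) does not imply convergence, since it leaves $\|K_{SS}^+\|$ uncontrolled. This raises three questions.

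- **Question 1.** For which kernels does even spreading guarantee a small error?
- **Question 2.** When the guarantee fails, does it fail only for exceptional landmark sets?
- **Question 3.** Can some other rule that sees only the data work for all smooth kernels?

Our answers all concern exact arithmetic.

1. **A characterization.** We say that $\kappa$ has *finite index* if the matrices $K_{SS}$ have a bounded number of eigenvalues of one of the two signs. Such kernels converge like SPSD kernels, with an error bound free of $r$ and $\|K_{SS}^+\|$ (Theorem 3.1). For every other nondegenerate kernel on a cube with $d\ge2$, any dense sequence of points has infinitely many initial segments whose error can be made arbitrarily large by removing at most four points and inserting one well separated point (Theorem 4.2).
2. **A Runge phenomenon for the sigmoid kernel.** For $\tanh(x\cdot y/\sigma+1)$ with large $\sigma$, the error grows at least like $\exp(r^{1/d})$ when a fixed majority of the landmark points is spread over a central cube and the data have distant outliers. This covers evenly spread points on certain unions of boxes, and uniform sampling from any positive continuous density on $\mathbb R^d$ (Corollary 5.6).
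3. **Impossibility of kernel-independent selection.** There are two smooth kernels of maximum one, each of which can be approximated to any accuracy by (1.1), such that every landmark set has error at least one for one of them (Theorem 6.2).

Section 2 reviews earlier work. Sections 3 and 4 answer Question 1, Sections 5 and 6 answer Questions 2 and 3, and Section 7 concludes. We use the following notation.

- $\Omega\subset\mathbb R^d$ is compact, $\kappa$ is continuous and symmetric, and $\kappa_x=\kappa(\cdot,x)$.
- $E(S)=\max_{\Omega\times\Omega}|\kappa-\kappa_S|$. This bounds the max norm error for every dataset in $\Omega$, and it is the limit of that error as the dataset fills $\Omega$.
- $\delta_S=\max_{x\in\Omega}\operatorname{dist}_\infty(x,S)$ is the fill distance. The separation $q_S$ is the least $l^\infty$ distance between two points of $S$.
- $\lambda$ is Lebesgue measure. The *inertia* of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues.

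## 2. Nyström method for indefinite kernels: earlier work

For SPSD kernels, (1.1) is an orthogonal projection in feature space. Its error is the squared power function of scattered data approximation, which tends to zero with $\delta_S$ [14]. Uniform sampling [15] and $k$-means clustering [16] can therefore succeed without evaluating the kernel.

For indefinite kernels, Oglic and Gärtner [11] derived the method in Kreĭn spaces and argued that guarantees for landmark selection carry over from an associated SPSD matrix. The experiments in [4] use multiquadrics, thin plate splines and the sigmoid kernel. In one sigmoid test, all three selection schemes oscillate.

Nakatsukasa and Park [10] identified the basic danger: positive and negative contributions can cancel and leave a small eigenvalue in the core matrix. They gave a $2\times2$ example with an unfavorable sketch, together with numerical evidence; see also [6, Section 12.7]. Recent guarantees avoid the danger by changing the core. It is truncated in [10] and by Bhattacharjee, Musco and Rutkowski [2], and it is fitted by sketched least squares by Chen, Nakatsukasa, Narendran and Park [5].

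These works show that (1.1) can fail for a particular matrix and sketch. To our knowledge, it was not known which kernels continue to fail as well distributed landmark points are refined, whether a standard kernel has typical divergence, or whether a better geometric rule could avoid the problem.

## 3. Error estimates for kernels of finite index

Let $\nu_+$ and $\nu_-$ be the suprema, over finite $S\subset\Omega$, of the numbers of positive and negative eigenvalues of $K_{SS}$. The *index* of $\kappa$ is $\min(\nu_+,\nu_-)$. In this section it is finite. Since $\kappa$ and $-\kappa$ have the same error, we assume $\nu=\nu_-<\infty$.

We use the standard construction of a Pontryagin space [3]. On $V=\operatorname{span}\{\kappa_x:x\in\Omega\}$, the rule $[g,\kappa_x]=g(x)$ defines a nondegenerate symmetric bilinear form. Choose

$$f_j=\sum_la_{jl}\kappa_{y_l},\qquad j=1,\dots,\nu,$$

with $[f_j,f_j]=-1$ and $[f_i,f_j]=0$ for $i\ne j$. On the orthogonal complement of these functions the form is nonnegative and nondegenerate, hence positive definite. Therefore

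$$\langle g,h\rangle=[g,h]+2\sum_j[g,f_j][h,f_j]$$

is an inner product in which the $f_j$ are orthonormal. If $\Pi$ is the orthogonal projector onto their span, then $[g,h]=\langle(I-2\Pi)g,h\rangle$. Let $\tilde E(S)$ be the Nyström error of the SPSD kernel

$$\tilde\kappa(x,y)=\langle\kappa_x,\kappa_y\rangle=\kappa(x,y)+2\sum_jf_j(x)f_j(y).$$

The next proof adapts the usual Galerkin argument for compact perturbations of the identity.

**Theorem 3.1.** *Let $C=2\sum_j(\sum_l|a_{jl}|)^2$. If $C\tilde E(S)<1$, then*

$$\tilde E(S)\le E(S)\le\frac{\tilde E(S)}{1-C\tilde E(S)}.\tag{3.1}$$

*In particular, $E(S)\to0$ as $\delta_S\to0$. If $|\kappa(x,y)-\kappa(x',y)|\le L\|x-x'\|_\infty$, then $E(S)\le2L\delta_S+O(\delta_S^2)$.*

*Proof.* Let $Q$ be the $\langle\cdot,\cdot\rangle$-orthogonal projector onto the complement of $\operatorname{span}\{\kappa_z:z\in S\}$. The Nyström residual of $\tilde\kappa$ is $\langle Q\kappa_x,Q\kappa_y\rangle$, so $\tilde E(S)=\max_x\|Q\kappa_x\|^2$. Hence

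$$2\|Q\Pi Q\|\le2\sum_j\|Qf_j\|^2\le C\tilde E(S).$$

The operator $M=I-2Q\Pi Q$ is a finite rank perturbation of the identity. It commutes with $Q$ and has spectrum in $[1-C\tilde E(S),1]$.

Fix $x$, and put $w=M^{-1}Q\kappa_x$ and $e=(I-2\Pi)w$. Then $Qw=w$ and $Qe=Mw=Q\kappa_x$. Thus $\kappa_x-e=K_{\cdot S}\,c$ for some vector $c$. Moreover,

$$e(y)=[e,\kappa_y]=\langle w,\kappa_y\rangle=\langle M^{-1}Q\kappa_x,Q\kappa_y\rangle.\tag{3.2}$$

This vanishes on $S$, so $K_{SS}c=K_{Sx}$. As $x$ was arbitrary, every $K_{Sy}$ lies in the range of $K_{SS}$. It follows that $\kappa_S(x,y)=c^TK_{Sy}$, so $\kappa(x,y)-\kappa_S(x,y)=e(y)$. Now (3.2) gives (3.1).

Finally, if $z\in S$ is nearest to $x$, then

$$\|Q\kappa_x\|^2\le\|\kappa_x-\kappa_z\|^2=\kappa(x,x)-2\kappa(x,z)+\kappa(z,z)+2\sum_j(f_j(x)-f_j(z))^2.$$

This gives the remaining claims. ∎

**Remark 3.2.** Multiquadrics have $\nu_+=1$ [9]. Thin plate splines are conditionally positive definite of order two [14], so they have $\nu_-\le d+1$. Theorem 3.1 thus proves convergence for two of the three indefinite kernels tested in [4].

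## 4. Kernels of infinite index

In this section $\Omega$ is a cube and $d\ge2$. We make two assumptions, both of which hold if $V$ is dense in $C(\Omega)$.

- **(H1)** The functions $\kappa_x$, $x\in\Omega$, are linearly independent.
- **(H2)** Some function in $V$ is positive on $\Omega$.

We first show that a change of inertia forces a large error.

**Lemma 4.1.** *Let $S(t)$, $0\le t\le1$, be a continuous path of $r$-tuples of distinct points. If $E(S(t))$ is bounded, then the inertia of $K_{S(t)S(t)}$ is constant.*

*Proof.* Fix $t_0$. By (H1), there is a set $Y$ of $r$ points with $K_{YS(t_0)}$ invertible. For $S=S(t)$ with $t$ near $t_0$, the matrix

$$K_{SS}^+=K_{YS}^{-1}\,[\kappa_S(x,y)]_{x,y\in Y}\,K_{SY}^{-1}$$

is bounded. The nonzero eigenvalues of $K_{SS}$ therefore stay away from zero. Since eigenvalues are continuous, the inertia is locally constant. ∎

Let $z_1,z_2,\dots$ be distinct points that are dense in $\Omega$, and put $Z_r=\{z_1,\dots,z_r\}$. Let $\mathcal F_r$ be the family of sets $A\cup\{x\}$ with

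$$A\subset Z_r,\qquad1\le\#(Z_r\setminus A)\le4,\qquad x\in\Omega,\qquad\operatorname{dist}_\infty(x,A)\ge q_{Z_r}/3.$$

The proof below exchanges points along paths that avoid each other, an idea due to Mairhuber [8]. Here the points must also stay well separated.

**Theorem 4.2.** *If $\kappa$ satisfies (H1) and (H2) and has infinite index, then $\sup_{S\in\mathcal F_r}E(S)=\infty$ for infinitely many $r$.*

*Proof.* Suppose that the supremum is finite for every large $r$. Write $K_m=K_{Z_mZ_m}$. By density and continuity, the numbers of positive and of negative eigenvalues of $K_m$ both tend to infinity.

*Step 1: the inertia depends only on the number of points.* For fixed $A$, the admissible positions of $x$ form $\Omega$ minus finitely many open cubes with disjoint closures. The part of the boundary of each removed cube that lies in $\Omega$ is connected. Indeed, it contains a face for each coordinate direction, faces for different directions meet, and $d\ge2$. Diverting segments along these boundaries shows that the admissible region is path connected. It contains $Z_r\setminus A$.

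We can therefore move $x$ into $Z_r$, and then move points one at a time to unoccupied points of $Z_r$, without leaving $\mathcal F_r$. By Lemma 4.1, for $r-3\le m\le r$, every $m$-point member of $\mathcal F_r$ has the inertia of $K_m$.

*Step 2: for infinitely many $m$,*

$$\det K_{m-2}\,\det K_m<0.\tag{4.1}$$

Suppose that $K_m$ is singular, with $m$ large. Deleting a point in the support of a null vector preserves the rank. By Step 1, $\operatorname{rank}K_{m-1}=\operatorname{rank}K_m$. Thus whenever the nullity is positive, it has just increased by one.

The nullity can drop by at most one per step. If it reached two, it would increase forever and the rank would remain constant, which is impossible. So a singular $K_m$ has nonsingular neighbors. The Schur complement of $K_{m-1}$ in $K_{m+1}$ is then a nonsingular symmetric $2\times2$ matrix with a zero diagonal entry. Hence $\det K_{m-1}\det K_{m+1}<0$.

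If (4.1) held only finitely often, all large $K_m$ would therefore be nonsingular, and the pivots $\det K_m/\det K_{m-1}$ would eventually have one sign. The number of eigenvalues of the other sign would be bounded, a contradiction.

*Step 3: the off-diagonal entries of $K_m^{-1}$ have one sign.* Fix a large $m$ satisfying (4.1), and let $r=m+1$. Let $T\in\mathcal F_r$ have $m$ points, in any order, and put $G=K_{TT}^{-1}$. Deleting one or two points from $T$ leaves a member of $\mathcal F_r$.

By Jacobi's identity, a principal minor of $G$ is the complementary principal minor of $K_{TT}$ divided by $\det K_{TT}$. Step 1 and (4.1) now give

$$0\le G_{ii}G_{jj}<G_{ij}^2\qquad(i\ne j).\tag{4.2}$$

In particular, $G_{ij}$ keeps its sign during the moves of Step 1. With $z_{m+1}$ as a temporary position, three moves exchange any two points of $Z_m$. The sign of $G_{12}$ is therefore the same for all orderings of $Z_m$. In other words, all off-diagonal entries of $G=K_m^{-1}$ have the same sign $s\in\{\pm1\}$.

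*Step 4: contradiction with (H2).* Put $u=sG(|G_{12}|e_1+|G_{11}|e_2)$, where $e_1,e_2$ are coordinate vectors. Then

$$u_1=|G_{12}|(sG_{11}+|G_{11}|)\ge0,\qquad u_2=G_{12}^2+s|G_{11}|G_{22}>0$$

by (4.2), and $u_i>0$ for $i\ge3$. Rescale $u$ so that its entries sum to one.

The function $h=\sum_iu_i\kappa_{z_i}$ vanishes at $z_3,\dots,z_m$, because $K_mu$ is supported on the first two coordinates. Convex combinations of the $\kappa_x$ are equicontinuous, so $h\to0$ uniformly as $m\to\infty$ through the values satisfying (4.1). By (H2), there is a fixed $g=\sum_la_l\kappa_{y_l}$ with $g\ge1$ on $\Omega$. Then

$$1\le\sum_iu_ig(z_i)=\sum_la_lh(y_l)\to0,$$

a contradiction. ∎

We can now answer Question 1 for both usual meanings of even spreading.

**Corollary 4.3.** *Under (H1) and (H2), the following statements about sequences of landmark sets are equivalent.*

1. *$\kappa$ has finite index.*
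2. *$E(S)\to0$ whenever $\delta_S\to0$.*
3. *$E(S)$ is bounded whenever $\delta_S\to0$ and $\delta_S\le39q_S$.*
4. *$E(S)$ is bounded whenever $r=\#S\to\infty$ and the star discrepancy of $S$ is $O(r^{-1}\log^dr)$.*

*Proof.* Theorem 3.1 shows that (1) implies (2), and (2) implies (3) and (4). Suppose that the index is infinite.

Take $(z_i)$ from farthest point sampling in the $l^\infty$ norm, so that $\delta:=\delta_{Z_r}\le q_{Z_r}$. Let $S\in\mathcal F_r$, with $r$ large. From any $x\in\Omega$, mark five points of $\Omega$ at distances $0,3\delta,\dots,12\delta$ along a coordinate direction. Their nearest points in $Z_r$ are distinct, so one of these belongs to $S$. Hence $\delta_S\le13\delta\le39q_S$, and Theorem 4.2 shows that (3) fails.

Next take $(z_i)$ to be a Halton sequence. Passing from $Z_r$ to $S\in\mathcal F_r$ changes the star discrepancy by $O(1/r)$, so (4) fails. ∎

**Remark 4.4.** Neither $d\ge2$ nor (H1) can be dropped. For $\kappa(x,y)=1/(1+xy)$ on $[-\frac13,\frac13]$, eliminating one landmark point at a time gives

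$$\kappa(x,y)-\kappa_S(x,y)=\frac{(-1)^r}{1+xy}\prod_{z\in S}\frac{(x-z)(y-z)}{(1+xz)(1+yz)}.$$

The pivots are nonzero and alternate in sign, so (H1) holds and the index is infinite. The kernel is positive, so (H2) holds. Nevertheless, $E(S)\le\frac98(\frac34)^{2r}$ for every $S$. For $d\ge2$, the kernel $1/(1+x_1y_1)$ violates only (H1). It satisfies the same bound, with $r$ counting distinct first coordinates.

## 5. Runge phenomenon for the sigmoid kernel

The sets in Theorem 4.2 could be rare. In this section we show that failure can also be typical. Let $d\ge1$ and

$$\kappa(x,y)=f(x\cdot y/\sigma),\qquad f(t)=\tanh(t+1)=\sum_kc_kt^k.$$

### 5.1. Auxiliary estimates

The first lemma shows, in particular, that Theorem 4.2 applies to this kernel on cubes centered at the origin.

**Lemma 5.1.** *The $c_k$ are bounded, and $\mathcal E=\{k:|c_k|<2^{-k}\}$ has density zero. The functions $\kappa_x$ are linearly independent on every nonempty open set, and $K_{SS}$ is invertible for almost every $S$ of each size. On a cube centered at the origin, $\kappa$ satisfies (H2) and has infinite index.*

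*Proof.* The poles of $f$ nearest to zero are $w=-1+i\pi/2$ and $\bar w$, with residue one. All others have modulus greater than four. Therefore

$$c_k=-2\operatorname{Re}w^{-k-1}+O(4^{-k}),\qquad1<|w|<2.$$

Since $\tan(\arg w)=-\pi/2$ is transcendental, $\arg w/\pi$ is irrational. By equidistribution, $\mathcal E$ has density zero and the $c_k$ take each sign infinitely often. Also $c_k\ne0$, because $k!\,c_k$ is a nonzero integer polynomial evaluated at the transcendental number $\tanh1$.

If $\sum_ia_i\kappa_{x_i}$ vanishes on an open set, then it vanishes on $\mathbb R^d$ by analyticity. Thus $\sum_ia_i(x_i\cdot y)^k=0$ for all $k$ and $y$. Choosing $y$ with the $x_i\cdot y$ distinct gives $a=0$.

For $S=\{\epsilon je_1:1\le j\le r\}$, the Cauchy–Binet formula gives the familiar flat limit (cf. [1])

$$\det K_{SS}=(\epsilon^2/\sigma)^{r(r-1)/2}\big(\Delta^2c_0\cdots c_{r-1}+o(1)\big)\qquad(\epsilon\to0),$$

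where $\Delta$ is the Vandermonde determinant of $1,\dots,r$. So $\det K_{SS}$ is a nonzero analytic function of $S$. For small $\epsilon$ the pivots have the signs of $c_0,\dots,c_{r-1}$, so the index is infinite. Finally, $\kappa_0=\tanh1>0$. ∎

The next lemma is the source of the divergence. The eigenvalues of the matrix $\Theta$ in its proof are reciprocals of harmonic Ritz values [12]. For a finite union of boxes $H$, let $\|\cdot\|_H$ denote the root mean square norm on $H$ or $H\times H$.

**Lemma 5.2.** *Let $K_{SS}$ be invertible. If $|v^TK_{SS}v|\le\epsilon\|K_{\cdot S}v\|_H^2$ on a subspace $W\subset\mathbb R^r$ with $\dim W>r/2$, then $\|\kappa_S\|_H\ge1/\epsilon$.*

*Proof.* The Gram matrix $\Gamma$ of the $\kappa_z$, $z\in S$, on $H$ is positive definite by Lemma 5.1. Put $\Theta=\Gamma^{-1/2}K_{SS}\Gamma^{-1/2}$, so that $\|\kappa_S\|_H=\|\Theta^{-1}\|_F$. At least $r/2$ eigenvalues of $\Theta$ have the same sign, and the span of their eigenvectors meets $\Gamma^{1/2}W$ nontrivially. One of them therefore has modulus at most $\epsilon$. ∎

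Let $T_L$ be the Chebyshev polynomial of degree $L\ge2$, and put

$$H_L=\{w\in[-1,1]^d:|T_L(w_j)|\le2^{-L}\text{ for all }j\}.$$

This is a union of $L^d$ boxes. The substitution $w_j=\cos\theta_j$ gives $\lambda(H_L)\le(\pi2^{-L})^d$. Although these sets are small, they control polynomials uniformly in $L$.

**Lemma 5.3.** *Let $\beta=18^d$. The absolute values of the coefficients of a polynomial $p$ of degree at most $N$ sum to at most $\beta^N\max_{H_L}|p|$.*

*Proof.* For $d=1$, the Bernstein–Walsh inequality [13] states that $|p(\zeta)|\le e^{Ng(\zeta)}\max_{H_L}|p|$. Here $g$ is the Green function of $\mathbb C\setminus H_L$ with pole at infinity:

$$g(\zeta)=L^{-1}\log\big|\xi+\sqrt{\xi^2-1}\big|,\qquad\xi=2^LT_L(\zeta).$$

On the unit circle, $|T_L|\le3^L$, so $e^{g}\le(2\cdot6^L+1)^{1/L}\le9$. Applying this in each variable gives $|p|\le9^{dN}\max_{H_L}|p|$ on the unit torus. This bounds each of the at most $2^{dN}$ coefficients. ∎

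**Lemma 5.4.** *For every $s>0$ there is an integer $\Lambda$ with the following property. If $m\ge1$ is an integer and the points $u_i\in[-1,1]^d$ have separation at least $s/m$, then the moments $\mu_\alpha(v)=\sum_iv_iu_i^\alpha$ satisfy*

$$\max_{|\alpha|\le\Lambda m}|\mu_\alpha(v)|\ge\tfrac12\beta^{-\Lambda m}\|v\|_\infty.$$

*Proof.* For odd $l$, define the polynomial

$$p(x)=\prod_{j=1}^d\left(\frac{3T_l(x_j/3)}{lx_j}\right)^{2d}.$$

It has degree at most $2d^2l$ and satisfies $p(0)=1$. On $[-2,2]^d$,

$$0\le p(x)\le\min\{1,(3/(l\|x\|_\infty))^{2d}\}.$$

There are $O(k^{d-1})$ points at distance between $ks/m$ and $(k+1)s/m$ from $u_i$. Hence $\sum_{j\ne i}p(u_j-u_i)\le C_d(m/(ls))^{2d}$. This is at most $1/2$ for some odd $l$ with $2d^2l\le\Lambda m$, where $\Lambda$ depends only on $d$ and $s$.

If $|v_i|=\|v\|_\infty$, then $|\sum_jv_jp(u_j-u_i)|\ge\|v\|_\infty/2$. Expand $p(\cdot-u_i)$ in monomials and apply Lemma 5.3. ∎

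### 5.2. Divergence

Put $\tau=1/(2d\beta)$. The following theorem constrains only a majority of the landmark points.

**Theorem 5.5.** *Let $s>0$ and $\theta>1/2$. There are $c>0$ and $\sigma_0>1$, depending only on $d,s,\theta$, such that the following holds for all $\sigma\ge\sigma_0$, all $L\ge2$ and all sufficiently large $r$.*

*Let $S\subset\mathbb R^d$ have $r$ points, with $K_{SS}$ invertible. Suppose that $S$ has a subset of at least $\theta r$ points in $[-1,1]^d$ with separation at least $sr^{-1/d}$. Then, for $H=\tau\sigma H_L$,*

$$\|\kappa-\kappa_S\|_H\ge\sigma^{c\,r^{1/d}}.$$

*Proof.* Let $u_i$ be the points of the subset. Put $m=\lceil r^{1/d}\rceil$ and $c_*=\sup_k|c_k|$. Take $\Lambda$ from Lemma 5.4, and choose $\eta>0$ with $\eta^d<\theta-1/2$.

Let $W$ consist of the vectors $v$ supported on the subset such that $\mu_\alpha(v)=0$ whenever

$$|\alpha|<\eta m\qquad\text{or}\qquad|\alpha|\in\mathcal E\cap[0,\Lambda m].$$

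Since $\mathcal E$ has density zero, there are at most $(\eta^d+o(1))r$ conditions. Thus $\dim W>r/2$ for large $r$. Fix $v\in W$ with $\|v\|_1=1$.

We first bound the quadratic form. Terms of degree below $\eta m$ vanish, so for $\sigma\ge2d$,

$$|v^TK_{SS}v|=\Big|\sum_{k\ge\eta m}c_k\sigma^{-k}\sum_{i,j}v_iv_j(u_i\cdot u_j)^k\Big|\le2c_*(d/\sigma)^{\eta m}.\tag{5.1}$$

Next we bound $K_{\cdot S}v$ from below. Its value at $\tau\sigma w$, for $w\in[-1,1]^d$, is

$$h(w)=\sum_iv_if(\tau u_i\cdot w)=\sum_\alpha c_{|\alpha|}\tau^{|\alpha|}\frac{|\alpha|!}{\alpha!}\mu_\alpha(v)w^\alpha.$$

This function does not depend on $\sigma$. Below, $\Lambda_1,C_1,C_2$ depend only on $d$ and $s$.

By Lemma 5.4, some $\alpha$ with $|\alpha|\le\Lambda m$ has $|\mu_\alpha(v)|\ge\beta^{-\Lambda m}/(2r)$. The definition of $W$ forces $|\alpha|\notin\mathcal E$. The corresponding coefficient of $h$ therefore has modulus at least

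$$\frac1{2r}\Big(\frac{\tau}{2\beta}\Big)^{\Lambda m}\ge2^{-\Lambda_1m}$$

for a suitable integer $\Lambda_1\ge\Lambda$.

Let $p$ be the Taylor polynomial of $h$ of degree $N=2\Lambda_1m$. Since $d\tau=1/(2\beta)$, we have $|h-p|\le c_*(2\beta)^{-N}$ on $[-1,1]^d$. Lemma 5.3 gives

$$2^{-\Lambda_1m}\le\beta^N\max_{H_L}|h|+c_*2^{-2\Lambda_1m}.$$

Hence $\max_{H_L}|h|\ge C_1^{-m}$ for large $m$, with $C_1>1$.

The function $h$ is $1$-Lipschitz in the $l^\infty$ norm, because $|f'|\le1$. Once $C_1^{-m}$ is smaller than every side of every box of $H_L$, we have $|h|\ge C_1^{-m}/2$ on a subset of $H_L$ of measure at least $(C_1^{-m}/2)^d$. Consequently,

$$\|K_{\cdot S}v\|_H^2\ge C_2^{-m}.\tag{5.2}$$

Choose $\sigma_0\ge2d$ with $C_2d^\eta\le\sigma_0^{\eta/4}$. By (5.1), (5.2) and Lemma 5.2, $\|\kappa_S\|_H\ge\sigma^{3\eta m/4}/(2c_*)$. Since $|\kappa|\le1$, the theorem follows with $c=\eta/2$. ∎

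**Corollary 5.6.**

1. *(Evenly spread points.) Let $\gamma\ge1$. For every sufficiently large $\sigma$, there is a finite union of boxes $\Omega$ such that $E(S)\ge\exp(r^{1/d})$ for all large $r$ and every $r$-point set $S\subset\Omega$ with $\delta_S\le\gamma q_S$ and $K_{SS}$ invertible.*
2. *(Uniform sampling.) Let $P$ have a positive continuous density on $\mathbb R^d$, and let $S$ consist of the first $r$ terms of a sequence of independent samples from $P$. For every sufficiently large $\sigma$, almost surely $\|\kappa-\kappa_S\|_{L^2(P\times P)}\ge\exp(r^{1/d})$ for all large $r$.*

*Proof.* For (1), take $s=1/(3\gamma)$ and $\theta=3/4$, and let $\sigma\ge\max(\sigma_0,e^{1/c})$. Choose $L$ so that $H=\tau\sigma H_L$ has $\lambda(H)<(3\gamma)^{-d}/3$. Put $\Omega=[-1,1]^d\cup H$.

As $r\to\infty$, we have $q=q_S\to0$. Divide $[-1,1]^d$ into $\lfloor1/(2\gamma q)\rfloor^d$ equal cubes. Each has a landmark point in its interior, since $\delta_S\le\gamma q$. So $[-1,1]^d$ contains at least $(3\gamma q)^{-d}$ landmark points, and in particular $q\ge sr^{-1/d}$. The set $H$ contains at most $(\lambda(H)+o(1))q^{-d}$ landmark points. Hence at least $3r/4$ of them lie in $[-1,1]^d$, and Theorem 5.5 applies.

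For (2), rescale the data so that $P([-1,1]^d)\ge0.9$. This changes $\sigma$ by a fixed factor. Let $R$ be the largest size of a subset of $S\cap[-1,1]^d$ with separation at least $sr^{-1/d}$. A given sample in the cube has another sample within this distance with probability $O(s^d)$. Thus $\mathbb ER\ge0.8r$ for a small fixed $s$.

Changing one sample changes $R$ by at most one, so McDiarmid's inequality gives $\Pr(R<0.75r)\le e^{-r/200}$. By the Borel–Cantelli lemma and Lemma 5.1, Theorem 5.5 almost surely applies for all large $r$, with $L=2$. The density is bounded below on $H$, which gives the claim once $\sigma^c>e$. ∎

**Remark 5.7.** The kernel in (1) is analytic near $\Omega\times\Omega$. It therefore has rank $r$ approximations with error $O(\exp(-c'r^{1/d}))$, and the divergence is a defect of (1.1). On the other hand, our thresholds for $\sigma$ and $r$ are very large, and the lower bound is obtained on outlying points. The corollary disproves convergence, but it does not predict the error at the ranks used in [4].

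## 6. Landmark selection without access to the kernel

A different distribution of landmark points might avoid the divergence above. We now show that no distribution suits all smooth kernels.

Let $\Omega=[-1,1]^d$ with $d\ge1$, and consider its subsets

$$U_1=\{x_1<0\},\qquad U_2=\{0<x_1<\tfrac12\},\qquad U_3=\{x_1>\tfrac12\}.$$

Choose nonnegative $\phi_j\in C^\infty(\Omega)$ with maximum one that are positive exactly on $U_j$. Let $(y_k)$ be dense in $U_3$, and let $1=M_1<M_2<\cdots$ tend to infinity at any prescribed rate. Put

$$\epsilon_k=1/M_k-1/M_{k+1},\qquad b(x,y)=\phi_1(x)\phi_3(y)e^{x\cdot y-d},$$

and define

$$\kappa(x,y)=\sum_{k\ge1}\epsilon_kb(x,y_k)b(y,y_k)+b(x,y)+b(y,x)+\phi_2(x)\phi_2(y).\tag{6.1}$$

Since $\sum\epsilon_k=1$, this kernel is smooth. Its four terms are nonzero on disjoint sets, so $\max|\kappa|=1$.

**Lemma 6.1.** *If $m(S)=\#(S\cap U_1)-\#(S\cap U_3)$ is positive, then $E(S)\ge M_{m(S)}$.*

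*Proof.* Landmark points outside $U_1\cup U_3$ form a separate diagonal block of $K_{SS}$ and do not affect $\kappa_S$ on $U_3\times U_3$. The remaining block has the form

$$\begin{bmatrix}P&F\\F^T&0\end{bmatrix}.$$

For a vector $v$ indexed by $S\cap U_1$, put $h_v=\sum_zv_zb(z,\cdot)$. Then $F^Tv$ lists the values of $h_v$ on $S\cap U_3$, and $v^TPv=\sum_k\epsilon_kh_v(y_k)^2$. Distinct exponentials are linearly independent on $U_3$, so $P$ is positive definite.

Let $m=m(S)$. By counting conditions, there is $v\ne0$ such that $h_v$ vanishes on $S\cap U_3$ and at $y_1,\dots,y_{m-1}$. Normalize it by $\max|h_v|=1$. Then $F^Tv=0$ and $v^TPv\le1/M_m$.

For $y\in U_3$, the vector $K_{Sy}$ has the form $(g,0)$, with $v^Tg=h_v(y)$. Any null vector $(u,w)$ of the block satisfies $u^TPu=0$, so $u=0$. Thus $(g,0)$ lies in the range of the block, and we can solve

$$Pu+Fw=g,\qquad F^Tu=0.$$

Then $\kappa_S(y,y)=g^Tu=u^TPu$, and the Cauchy–Schwarz inequality gives

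$$h_v(y)^2=(v^TPu)^2\le\kappa_S(y,y)/M_m.\tag{6.2}$$

Choose $y$ with $|h_v(y)|=1$, and note that $\kappa(y,y)=0$. ∎

**Theorem 6.2.** *Let $E$ and $E'$ be the errors for the kernel (6.1) and its mirror image $\kappa(-x,-y)$.*

1. *Every finite $S$ satisfies $\max\{E(S),E'(S)\}\ge1$. If $k=\#(S\cap U_2)\ge1$, this maximum is at least $M_{\lceil k/2\rceil}$.*
2. *Along any sequence of sets with star discrepancy tending to zero, $E(S)\ge M_{\lfloor r/5\rfloor}$ eventually.*
3. *Nevertheless, $\inf_SE(S)=\inf_SE'(S)=0$.*

*Proof.* If $S\cap U_2$ is empty, then $\kappa_S$ vanishes on $U_2\times U_2$, so $E(S)\ge1$. Otherwise, use $E'(S)=E(-S)$ and

$$m(S)+m(-S)=\#\{z\in S:0<|z_1|\le\tfrac12\}\ge k.$$

Lemma 6.1 gives (1). It also gives (2), since there $m(S)/r\to1/4$.

For (3), we use the maximal volume idea of [7]. By smoothness, $\kappa$ is within $O(r^{-3})$ of a polynomial kernel of rank at most $r/2$. So at least half of the singular values of any $r\times r$ kernel matrix are $O(r^{-2})$, and the others are at most $r$. Thus $|\det K_{SS}|^{1/r}\to0$ uniformly.

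For each $t>0$, the quantity $t^{-\#S}|\det K_{SS}|$ therefore attains a positive maximum, where the empty set has value one. Let $S$ be a maximizer and put $R=\kappa-\kappa_S$. Comparing $S$ with sets having one or two more points gives

$$|R(x,x)|\le t,\qquad|R(x,x)R(y,y)-R(x,y)^2|\le t^2.$$

Hence $E(S)=E'(-S)\le\sqrt2\,t$. ∎

A rule that sees only the data returns the same set for both kernels. For one of them, its approximation is no better than zero. This includes the anchor net method. For a randomized rule, the same conclusion holds with probability at least $1/2$ for one of the two kernels.

**Remark 6.3.** The lower bounds persist for finite datasets. For fixed $a=\#(S\cap U_1)$, the function $h_v/\phi_3$ solves the equations $\prod_{z\in S\cap U_1}(\partial_j-z_j)u=0$, $1\le j\le d$. Their solution space has dimension $a^d$ and varies continuously over the compact parameter set $\Omega^a$. The normalized functions $h_v$ are therefore equicontinuous. By (6.2), for each $r$, the bounds hold up to a factor $1/4$ on every sufficiently dense dataset, simultaneously for all sets of at most $r$ landmark points.

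## 7. Conclusion

For nondegenerate kernels on a cube of dimension at least two, even spreading of landmark points guarantees Nyström convergence exactly when the index is finite. This justifies the geometric guideline of [4] for multiquadrics and thin plate splines. For the sigmoid kernel, the guideline can give divergent approximations in exact arithmetic. A method intended for all smooth symmetric kernels must either consult the kernel when selecting landmark points or modify (1.1), as in [2, 5, 10].

We do not know whether (H2) can be removed from Theorem 4.2, or whether the sigmoid approximation converges on unmodified tensor grids in a cube.
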